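# Convergence of component-wise approximate Bayesian computation via level sets

Claude

*Autonomous unpublished manuscript*

**Summary**

The ABC-Gibbs sampler cycles through approximate conditional distributions that need not come from any joint law, so a proof of convergence must also construct the limit. Clarté, Robert, Ryder and Stoehr do so with optimal couplings and a fixed-point theorem. We give a short proof whose only tool is the formula for an expectation as an integral of tail probabilities. Inserted into Markov's argument of nested intervals, this formula gives both the rate and the stationarity of the limit. No coupling, density, decomposition of signed measures or fixed-point theorem is needed. The proof covers the joint chain, any number of components and arbitrary measurable parameter spaces, and its convergence bounds are attained.

*Some key words:* Gibbs sampler; Incompatible conditionals; Likelihood-free inference; Total variation; Uniform ergodicity.

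## 1. Introduction

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by simulation, retaining parameter values whose simulated data resemble the observations (Tavaré et al., 1997). Such matches become rare in high dimension. The ABC-Gibbs algorithm of Clarté et al. (2021) therefore updates one component at a time, each with its own summary statistic. Its conditionals may be incompatible, in which case no stationary distribution is known beforehand. The main result of Clarté et al., their Theorem 1, states that one exists and attracts the chain geometrically fast, provided that one update does not depend too strongly on the other component. Their Theorem 2, whose proof they only outline, extends this to more components.

The hypothesis is a form of the condition of Markov (1906) and Dobrushin (1956), for which there are three standard proofs. Clarté et al. couple two chains optimally and then apply Banach's theorem in a complete space of measures. Douc et al. (2018, Ch. 18) apply a fixed-point theorem to Dobrushin's contraction inequality. The most elementary proof, and the closest to ours, is Markov's. It follows the largest and smallest probabilities of an event over all starting points, and bounds their gap by splitting a difference of transition laws into positive and negative parts. See Doob (1953, Ch. V) and Veretennikov (2017, Theorem 8). On a general space this splitting requires the Hahn decomposition or Radon–Nikodym derivatives. The recent coupling-free treatment of Forré (2026) takes the invariant law as given, so it does not apply here.

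With more than two components, one must also compare two complete sweeps of the sampler. Abate et al. (2014) prove the relevant product bound on Borel spaces by composing couplings, which is also the route outlined by Clarté et al.

We keep Markov's nested intervals and replace both the splitting and the couplings by one integral over level sets. We show that

i) the two-component sampler converges geometrically to a unique stationary law $\nu_\varepsilon$;

ii) the same holds for any number of components;

iii) $\nu_\varepsilon$ approaches its zero-tolerance counterpart as the tolerances vanish.

These are Theorems 1, 2 and 3, numbered as in Clarté et al. and proved under their hypotheses in Section 5. Section 3 shows that the first two bounds cannot be improved.

## 2. The component-wise sampler and its limit

### 2.1. Algorithm and notation

Let $\theta=(\theta_1,\dots,\theta_n)$ range over a product $\Theta=\Theta_1\times\dots\times\Theta_n$ of measurable spaces, and write $\theta_{-j}$ for $\theta$ without its $j$th component. To update $\theta_j$, one draws a candidate from its conditional prior and simulates data. This is repeated until the statistic $s_j$ falls within $\varepsilon_j$ of its value at the observations $x^\star$. The accepted candidate has law

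$$K_j(\theta_{-j},\cdot)=\pi_{\varepsilon_j}\{\cdot\mid s_j(x^\star,\theta_{-j})\}.$$

We use only that each $K_j$ is a Markov kernel.

> **Algorithm 1.** ABC-Gibbs (Clarté et al., 2021).
>
> Start from $\theta=\theta^{(0)}$. At each iteration $t=1,2,\dots$, replace $\theta_j$ by a draw from $K_j(\theta_{-j},\cdot)$ for $j=1,\dots,n$ in turn, and record the result as $\theta^{(t)}$.

Let $P_j$ be the kernel on $\Theta$ that performs the $j$th update. One sweep is $P=P_1\cdots P_n$, and $\theta^{(t)}$ has law $\lambda P^t$ when $\theta^{(0)}$ has law $\lambda$. We write $p(h)=\int h\,\mathrm dp$ and $Kh(x)=\int h(y)K(x,\mathrm dy)$.

For probability measures $p$ and $q$, put

$$D(p,q)=\sup_A|p(A)-q(A)|,\qquad \|p-q\|_{TV}=\tfrac12D(p,q).$$

The factor $1/2$ matches the proofs of Clarté et al., who define total variation as half the least probability of disagreement under a coupling. Their threshold $1/2$ thus corresponds to $D<1$. Reading their norm as $D$ would strengthen the hypotheses, so that reading is covered too.

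### 2.2. Convergence results

We begin with two components. Nothing is assumed about the first update.

**Theorem 1.** *Let $n=2$ and suppose that*

$$\kappa=\sup_{\theta_1,\tilde\theta_1}\|K_2(\theta_1,\cdot)-K_2(\tilde\theta_1,\cdot)\|_{TV}<1/2.$$

*Then Algorithm 1 has a unique stationary distribution $\nu_\varepsilon$, and for every initial law $\lambda$ and every $t\ge1$,*

$$D(\lambda P^t,\nu_\varepsilon)\le(2\kappa)^{t-1}.$$

Here $0^0=1$. Each sweep removes a fraction $1-2\kappa$ of the bound. This is the meaning of the rate $1-2\kappa$ in Clarté et al., whose proof gives coupling probability $1-2\kappa$ and contraction factor $2\kappa$.

For general $n$, the condition limits the influence on each update of the components that the sweep has not yet visited.

**Theorem 2.** *Suppose that, for each $\ell\le n$,*

$$\kappa_\ell=\sup\|K_\ell(\theta_{-\ell},\cdot)-K_\ell(\tilde\theta_{-\ell},\cdot)\|_{TV}<1/2,$$

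*where the supremum is over pairs $\theta,\tilde\theta$ that share their first $\ell-1$ components. Then Algorithm 1 has a unique stationary distribution $\nu_\varepsilon$, and for every $\lambda$ and every $t\ge1$,*

$$D(\lambda P^t,\nu_\varepsilon)\le\rho^t,\qquad \rho=1-\prod_{\ell=1}^n(1-2\kappa_\ell)<1.$$

The rate printed by Clarté et al. is $1-\prod_\ell2\kappa_\ell$, which equals one because $\kappa_n=0$. The constant $\rho$ is the one to which their coupling leads.

Finally we let the tolerances vary. Write $K_j^\varepsilon$ for the $j$th kernel at tolerance $\varepsilon_j$ and $K_j^0$ for its version at tolerance zero.

**Theorem 3.** *Let $n=2$ and suppose that*

$$L_0=\sup_{\varepsilon_2}\sup_{\theta_1,\tilde\theta_1}\|K_2^\varepsilon(\theta_1,\cdot)-K_2^0(\tilde\theta_1,\cdot)\|_{TV}<1/2,$$

$$L_j=L_j(\varepsilon_j)=\sup_{\theta}\|K_j^\varepsilon(\theta_{-j},\cdot)-K_j^0(\theta_{-j},\cdot)\|_{TV}\to0\quad(\varepsilon_j\to0;\ j=1,2).$$

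*Then a unique stationary law exists at tolerance zero and whenever $\varepsilon_2$ is small enough. Any stationary law $\nu_\varepsilon$, with $\theta_1$-marginal $m_\varepsilon$, satisfies*

$$\|m_\varepsilon-m_0\|_{TV}\le\frac{L_1+L_2}{1-2L_0},\qquad \|\nu_\varepsilon-\nu_0\|_{TV}\le\frac{L_1+L_2}{1-2L_0}+L_2.$$

The first inequality is the one that Clarté et al. prove, since their argument follows $\theta_1$ alone. Section 6 shows that the joint law needs an additional term.

## 3. Examples with binary components

Any kernels $K_j$ on binary components arise from an ABC model. Take the uniform prior on $\{0,1\}^n$ and, given $\theta$, independent Bernoulli observations $x_j$ with means $K_j(\theta_{-j},\{\theta_j\})$. With $x^\star=(1,\dots,1)$, $s_j(x)=x_j$ and $\varepsilon_j=1/2$, the accepted candidate has law $K_j(\theta_{-j},\cdot)$. In both examples below the origin is absorbing, so $\nu_\varepsilon$ is the point mass there.

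For Theorem 1, let the first update copy $\theta_2$ and let the second be Bernoulli with mean $2\kappa\theta_1$. Started from $(1,1)$, the chain is away from the origin at time $t$ with probability exactly $(2\kappa)^{t-1}$. The bound is therefore attained. In particular, the rate $1-2\kappa$ cannot mean a bound $C(1-2\kappa)^t$, which fails for $\kappa>1/4$.

For Theorem 2, let update $\ell<n$ return one if an earlier component equals one, and otherwise a Bernoulli variable with mean $2\kappa_\ell\theta_n$. Let the last update return $\max(\theta_1,\dots,\theta_{n-1})$. A sweep started with $\theta_n=1$ ends at the origin with probability $1-\rho$, and otherwise ends with $\theta_n=1$. The distance $D$ at time $t$ is then exactly $\rho^t$.

## 4. Discussion

The ingredients of the proof are classical. The nested intervals are Markov's, the tail formula and the inequality in (1) below are textbook facts, and (3) is a form of Le Cam's testing inequality (Yu, 1997). Theorem 3 follows the usual perturbation argument for uniformly ergodic chains (Mitrophanov, 2005). Our contribution is to arrange the proof so that the tail formula supplies every estimate.

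Compared with the fixed-point proofs, the limit is built one event at a time on the real line, and no separate passage from a marginal chain to the joint chain is needed. Compared with Markov's proof on a general space, the saving in Theorem 1 is a single step, the decomposition of a signed measure. That is, however, the only step of his proof that goes beyond basic integration.

The saving is larger in Theorem 2. Composing couplings, or integrating products of minima of densities, requires these objects to depend measurably on the conditioning variables. Our argument compares two fixed states at a time and selects nothing, which is why it holds on arbitrary measurable spaces.

## 5. Supplementary material: proofs of theorems

### 5.1. Generalities on level sets

A measurable function $h$ with values in $[a,b]$ satisfies $h=a+\int_a^b\mathbf 1_{h>u}\,\mathrm du$. Integrating against two probability measures $p$ and $q$ gives

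$$|p(h)-q(h)|=\left|\int_a^b\{p(h>u)-q(h>u)\}\,\mathrm du\right|\le(b-a)D(p,q).\tag{1}$$

### 5.2. Proof of Theorem 1

Fix a measurable $A\subset\Theta$. A sweep begins by overwriting $\theta_1$, so for $t\ge1$ we may write $P^t(\theta,A)=h_t(\theta_2)$. Conditioning on the first sweep gives $h_{t+1}=K_1K_2h_t$. Let $I_t=[\inf h_t,\sup h_t]\subset[0,1]$, with length $|I_t|$.

The values of $K_2h_t$ lie in $I_t$, and by (1) any two of them differ by at most $2\kappa|I_t|$. The values of $h_{t+1}$ are averages of these, so $I_{t+1}\subset I_t$ and $|I_{t+1}|\le2\kappa|I_t|$. The intervals therefore shrink to one point, which we call $\nu(A)$. Since $\lambda P^t(A)$ also lies in $I_t$,

$$|\lambda P^t(A)-\nu(A)|\le r_t=(2\kappa)^{t-1}\quad\text{for all }\lambda,\ A\text{ and }t\ge1.\tag{2}$$

By (2), $\nu$ is nonnegative and finitely additive, with total mass one. If $A_k\downarrow\emptyset$, then (2) gives $\limsup_k\nu(A_k)\le r_t$ for every $t$, so $\nu$ is a probability measure. Applying (1) to $h=P(\cdot,A)$ gives $|\nu P(A)-\lambda P^{t+1}(A)|\le r_t$, and letting $t\to\infty$ yields $\nu P=\nu$. Finally, any stationary $\lambda$ equals $\nu$, by (2). ∎

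### 5.3. Proof of Theorem 2

If bounded measurable functions $F,G\ge0$ satisfy $F+G\ge c$ for a constant $c\ge0$, then

$$p(F)+q(G)\ge c\{1-D(p,q)\}.\tag{3}$$

Indeed, $H=\min(F,c)$ satisfies $F\ge H$ and $G\ge c-H$, and (1) applies to $H$ on $[0,c]$.

Let $h:\Theta\to[a,b]$ be measurable. For $0\le\ell\le n$, put

$$f_\ell=P_{\ell+1}\cdots P_n(h-a),\qquad g_\ell=P_{\ell+1}\cdots P_n(b-h),\qquad c_\ell=(b-a)\prod_{j>\ell}(1-2\kappa_j).$$

The functions $f_\ell$ and $g_\ell$ are nonnegative. We show by downward induction that

$$f_\ell(\theta)+g_\ell(\tilde\theta)\ge c_\ell\quad\text{whenever $\theta$ and $\tilde\theta$ share their first $\ell$ components.}\tag{4}$$

For $\ell=n$ this is an equality. Suppose that it holds for some $\ell\ge1$, and let $\theta,\tilde\theta$ share their first $\ell-1$ components. Let $F(z)$ and $G(z)$ be $f_\ell(\theta)$ and $g_\ell(\tilde\theta)$ with the $\ell$th component of each argument replaced by $z$. Then $F+G\ge c_\ell$. Taking $p=K_\ell(\theta_{-\ell},\cdot)$ and $q=K_\ell(\tilde\theta_{-\ell},\cdot)$ in (3) gives

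$$f_{\ell-1}(\theta)+g_{\ell-1}(\tilde\theta)=p(F)+q(G)\ge(1-2\kappa_\ell)c_\ell=c_{\ell-1},$$

which completes the induction.

At $\ell=0$, (4) says that $Ph(\tilde\theta)-Ph(\theta)\le\rho(b-a)$ for all $\theta,\tilde\theta$. Apply this successively to $h=P^t\mathbf 1_A$ for $t=0,1,\dots$. The intervals $[\inf P^t\mathbf 1_A,\sup P^t\mathbf 1_A]$, which are nested because $P$ averages, then have lengths at most $\rho^t$. Their common point $\nu(A)$ satisfies (2) with $r_t=\rho^t$, and the last paragraph of Section 5.2 applies unchanged. ∎

### 5.4. Proof of Theorem 3

By the triangle inequality, the constant $\kappa$ of Theorem 1 is at most $L_0+L_2(\varepsilon_2)$ for both $K_2^\varepsilon$ and $K_2^0$. Letting $\varepsilon_2\to0$ shows that it is at most $L_0$ for $K_2^0$. Hence Theorem 1 applies at tolerance zero and for small $\varepsilon_2$.

A sweep ends by drawing $\theta_2$ given $\theta_1$. Stationarity thus gives $\nu_\varepsilon(\mathrm d\theta)=m_\varepsilon(\mathrm d\theta_1)K_2^\varepsilon(\theta_1,\mathrm d\theta_2)$ and $m_\varepsilon=m_\varepsilon K_2^\varepsilon K_1^\varepsilon$, and likewise at tolerance zero. Put $\Delta=D(m_\varepsilon,m_0)$. For measurable $A\subset\Theta_1$ and $g=K_1^0(\cdot,A)$,

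$$m_\varepsilon(A)-m_0(A)=m_\varepsilon K_2^\varepsilon\{K_1^\varepsilon(\cdot,A)-g\}+m_\varepsilon(K_2^\varepsilon g-K_2^0g)+(m_\varepsilon-m_0)(K_2^0g).$$

In absolute value, the first term is at most $2L_1$ and, by (1), the second is at most $2L_2$. Also by (1), $K_2^0g$ ranges in an interval of length at most $2L_0$, so the third term is at most $2L_0\Delta$. Thus $\Delta\le2L_1+2L_2+2L_0\Delta$, which is the first bound.

For measurable $B\subset\Theta$, let $k_\varepsilon(\theta_1)=K_2^\varepsilon(\theta_1,\{\theta_2:\theta\in B\})$. Then

$$|\nu_\varepsilon(B)-\nu_0(B)|\le|m_\varepsilon(k_\varepsilon-k_0)|+|m_\varepsilon(k_0)-m_0(k_0)|\le2L_2+\Delta,$$

which is the second bound. ∎

## 6. Supplementary material: counter-example for the joint law

The first bound of Theorem 3 can fail if the marginals are replaced by the joint laws. Let $\theta_1$ and $\theta_2$ be a priori independent Bernoulli variables with means $1/2$ and $1/10$. Take $x=(|\theta_1-\theta_2|,\theta_2)$, $x^\star=(0,0)$ and $s_j(x)=x_j$.

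For $\varepsilon_1<1$ the first update copies $\theta_2$. The second returns zero when $\varepsilon_2<1$ and draws from the prior when $\varepsilon_2>1$. The hypotheses of Theorem 3 therefore hold with $L_0=1/20$, and $\nu_0$ is the point mass at the origin. At $\varepsilon=(1/2,2)$ we have $L_1=0$ and $L_2=1/20$, while $\nu_\varepsilon$ is the law of two independent Bernoulli variables with mean $1/10$. Hence

$$\|\nu_\varepsilon-\nu_0\|_{TV}=\frac{19}{200}>\frac1{18}=\frac{L_1+L_2}{1-2L_0}.$$

## References

Abate, A., Redig, F. & Tkachev, I. (2014). On the effect of perturbation of conditional probabilities in total variation. *Statistics and Probability Letters* **88**, 1–8. arXiv:1311.3066.

Clarté, G., Robert, C. P., Ryder, R. J. & Stoehr, J. (2021). Componentwise approximate Bayesian computation via Gibbs-like steps. *Biometrika* **108**, 591–607. Statements cited from arXiv:1905.13599.

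Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and its Applications* **1**, 65–80.

Doob, J. L. (1953). *Stochastic Processes*. New York: Wiley.

Douc, R., Moulines, E., Priouret, P. & Soulier, P. (2018). *Markov Chains*. Cham: Springer.

Forré, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Markov, A. A. (1906). Extension of the law of large numbers to quantities depending on each other (in Russian). *Izvestiya Fiziko-Matematicheskogo Obshchestva pri Kazanskom Universitete* (2) **15**, 135–156.

Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* **42**, 1003–1014.

Tavaré, S., Balding, D. J., Griffiths, R. C. & Donnelly, P. (1997). Inferring coalescence times from DNA sequence data. *Genetics* **145**, 505–518.

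Veretennikov, A. Yu. (2017). Ergodic Markov processes and Poisson equations (lecture notes). In *Modern Problems of Stochastic Analysis and Statistics*, V. Panov, ed. Springer, pp. 457–511. Numbering cited from arXiv:1610.09661.

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, D. Pollard, E. Torgersen & G. L. Yang, eds. New York: Springer, pp. 423–435.
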